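\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\AG}{\mathbb{A}}
\newcommand{\BG}{\mathbb{B}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\WW}{\mathfrak{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Games in Intrinsic Form Can Be\\ Exponentially Smaller than Perfect-Recall Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A game in Witsenhausen's intrinsic form can be solvable without being causal:
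every strategy profile has a unique outcome, although the agents cannot be
called in any order. We measure the cost of writing such a game, finite and
with one agent per player, on a tree with perfect recall.
First, we prove a dichotomy. Fix a solvable information structure, and let
Nature relabel its signals with $m$ labels, $m$ prime, in $m(m-1)$ ways.
If the structure is causal, a tree with $O(m^2)$ nodes suffices.
If not, the smallest tree has $2^{\Theta(m)}$ nodes, even if it may use extra
chance moves and only has to preserve outcomes and Nash equilibria up to a
small constant error. This follows from a lower bound that applies to every
finite solvable model.
Second, for three agents with decision sets of bounded size, we show that a
tree-depth parameter determines, up to a polynomial, the size of the smallest
tree with the same reduced normal form. This size can be $2^{\Theta(N)}$ for a
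game with $N$ configurations in which three agents make one binary decision each.
\end{abstract}

\section{Introduction}

Since Kuhn~\cite{Kuhn}, the rules of a game with information have been written
on a tree, and the players are usually assumed to have perfect recall.
Witsenhausen's intrinsic model~\cite{Witsenhausen} starts from a different
place. It lists agents, their decisions and their information, and it does not
say who plays when. Such a model is \emph{solvable} if every strategy profile
determines a unique outcome, and \emph{causal} if the agents can be called one
after the other. Witsenhausen proved that causality implies solvability, and
refuted the converse by an example with three agents.

Heymann, De~Lara and Chancelier~\cite{HDC20,HDC22} turned this model into a
representation of games, and proved Kuhn's equivalence theorem for it.
They point to noncausal models as evidence that the intrinsic form is more
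general than trees, and they leave for further work the question of which games
in intrinsic form can be embedded in trees~\cite[Sect.~5]{HDC20}.
There is an obvious objection to this claim of generality. Any finite game can
be written on a tree, by letting each player announce a whole strategy.
That tree is huge, but a clever umpire might do much better, with a few dummy
questions and some randomization. If so, noncausality would be no more than a
notational convenience.
\medskip

In this paper, we prove that no umpire can do so in general. We consider finite
solvable models in which each agent is a separate player, and trees with
perfect recall.

Our main result, Theorem~\ref{th:main}, asks very little of the tree. Strategies
of the model must be translated into strategies of the tree, in such a way that
outcomes are right with probability $1-\varepsilon$ and that, for all priors and
payoffs, Nash equilibria become $\varepsilon$-equilibria. We attach to the model
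an integer~$\kappa$, its \emph{load}, which is zero exactly when the model is
causal, and we show that the tree has at least $\exp(c\kappa)$ leaves. The
positive constants $\varepsilon$ and~$c$ depend only on the numbers of agents and
of decisions. We deduce that causality is the exact frontier
(Corollary~\ref{co:dichotomy}): when Nature relabels the signals of a fixed
information structure, every causal structure has trees of linear size, whereas,
for \emph{every} noncausal one, announcing whole strategies is optimal up to a
constant factor in the exponent.

Our second result, Theorem~\ref{th:three}, is two-sided. It concerns three
agents, and trees with the same reduced normal form as the model. The size of
the smallest such tree is exponential in a tree-depth parameter of the
information structure, up to a factor proportional to the number of states of
Nature. As a consequence, three agents with one binary decision each can require
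a tree whose size is exponential in the number of configurations
(Corollary~\ref{co:expander}).

The reason for these bounds can be told in a few words. When nobody can play
first, the umpire has to put a question that may turn out to be void. The agent
who is questioned remembers it. The void question must therefore tell him nothing
about the state of Nature. So it must also be put in all the other states in which
he receives the same real question, and void questions pile up.

Earlier work on equivalent trees has a different focus.
Thompson~\cite{Thompson} and Elmes and Reny~\cite{ElmesReny} describe the
transformations that preserve the reduced normal form.
Mailath, Samuelson and Swinkels~\cite{MSS} ask which information structures of a
normal form can be displayed in one tree.
Jakobsen, S{\o}rensen and Conitzer~\cite{JSC} bound the time needed to run a given
tree when the clock must leak little information.
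Solvable noncausal models are also studied in physics, under the name of process
functions~\cite{BaumelerWolf,Dourdent}.
We know of no earlier exponential lower bound on the trees that represent them.
Two ideas in our proof come from cryptography. Stopping a protocol at the first
significant disclosure is a standard device in secure
computation~\cite{Kushilevitz,MPR}. That one cannot hide a query from a single
server without essentially reading everything is the lower bound for private
information retrieval of Chor, Goldreich, Kushilevitz and Sudan~\cite{CGKS}.
Here no privacy is assumed, and we have to extract a substitute for it from the
equilibrium condition.
\medskip

Sect.~\ref{se:model} recalls the intrinsic model, and Sect.~\ref{se:trees} defines
what it means for a tree to represent it. We prove the general lower bound in
Sect.~\ref{se:main} and treat three agents in Sect.~\ref{se:three}.
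Appendix~\ref{se:appendix} lists the facts on martingales and entropy that we use.

\section{Witsenhausen's intrinsic model}
\label{se:model}

We fix notation in~\S\ref{ss:W}, recall solvability and causality
in~\S\ref{ss:SC}, and build in~\S\ref{ss:examples} the examples to which our
theorems will be applied.

\subsection{Finite W-models and W-games}
\label{ss:W}

\begin{definition}[\cite{Witsenhausen,HDC20}]
A \emph{W-model} consists of a finite set $\AG$ of agents, a finite set $\Omega$
of states of Nature and, for each $a\in\AG$, a finite set $\UU_a$ of decisions
and an information field over the set of \emph{configurations}
\[
\HH=\Omega\times\UU,\qquad\text{where } \UU=\prod_{a\in\AG}\UU_a .
\]
We denote by $\GG_a$ the set of atoms of the information field of~$a$, which is a
partition of~$\HH$, and by $[\omega,u]_a$ the atom that contains $(\omega,u)$.
A \emph{pure W-strategy} of~$a$ is a mapping $\lambda_a:\GG_a\to\UU_a$. These
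mappings form the set~$\Lambda_a$, and $\Lambda=\prod_a\Lambda_a$.
\end{definition}

In the whole paper, $n=|\AG|$, and $q$ is an integer such that
$2\le|\UU_a|\le q$ for all~$a$. Atoms of different agents are regarded as
different objects. The atoms of~$a$ that can occur in the state~$\omega$ form
the set
\[
\GG_a(\omega)=\{[\omega,u]_a\,;\,u\in\UU\},\qquad |\GG_a(\omega)|\le q^n .
\]
A \emph{W-game} on the model is given by a common prior on~$\Omega$ and by payoffs
$J_a:\HH\to[0,1]$, one for each agent. Thus, each agent is a player.

\subsection{Solvability and causality}
\label{ss:SC}

\begin{definition}[\cite{Witsenhausen}]
A W-model is \emph{solvable} if, for all $\lambda\in\Lambda$ and
$\omega\in\Omega$, the equations
\begin{equation}
u_a=\lambda_a([\omega,u]_a),\qquad a\in\AG,
\label{eq:loop}
\end{equation}
have exactly one solution, denoted by $M_\lambda(\omega)\in\UU$. We then call
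$[\omega,M_\lambda(\omega)]_a$ the \emph{active atom} of~$a$ at $(\omega,\lambda)$.
\end{definition}

The next lemma is well known (see~\cite{Dourdent} for the first item
and~\cite[Proposition~6]{HDC22} for the second).

\begin{lemma}
\label{le:basic}
Consider a solvable W-model and a state~$\omega$.
\begin{enumerate}
\item[(i)] If $u\ne u'$, some agent~$a$ satisfies $u_a\ne u'_a$ and
$[\omega,u]_a=[\omega,u']_a$. In particular, $[\omega,u]_a$ never depends on~$u_a$.
\item[(ii)] The active atom of~$a$ at $(\omega,\lambda)$ does not depend
on~$\lambda_a$.
\item[(iii)] If $\lambda_b([\omega,u]_b)=u_b$ for all $b\ne a$, the active atom
of~$a$ at $(\omega,\lambda)$ is $[\omega,u]_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise, each agent~$a$ has a strategy that maps $[\omega,u]_a$ to~$u_a$ and
$[\omega,u']_a$ to~$u'_a$, and~\eqref{eq:loop} has two solutions.

(ii) Suppose that $\lambda_a$ and $\lambda_a'$ give different active atoms $G$
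and~$G'$ against $\lambda_{-a}$. With a strategy that agrees with $\lambda_a$
on~$G$ and with $\lambda'_a$ on~$G'$, both outcomes solve~\eqref{eq:loop}.

(iii) If $\lambda_a$ is the constant~$u_a$, then $u$ solves~\eqref{eq:loop}.
We conclude by~(ii).
\end{proof}

A \emph{face} is a subset of~$\HH$ obtained by fixing the state and the decisions
of some of the agents. The other agents are \emph{free}. An agent is
\emph{ready} on a face if the face lies within one of his atoms. The following is
Witsenhausen's definition of causality, with the configuration-ordering built one
agent at a time.

\begin{definition}
\label{de:causal}
A face is \emph{causal} if it has no free agent, or if it has a free and ready
agent such that all the faces obtained by fixing his decision are causal.
A state~$\omega$ is causal if the face $\{\omega\}\times\UU$ is causal.
A W-model is causal if all its states are.
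\end{definition}

\begin{lemma}
\label{le:faces}
Consider a solvable W-model.
\begin{enumerate}
\item[(i)] Every face with at most two free agents is causal.
\item[(ii)] Every noncausal state has a face with at least one free agent, on which
no free agent is ready and all the other agents are ready.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A single free agent is ready by Lemma~\ref{le:basic}(i). Suppose that $a$
and~$b$ are the free agents. By the same lemma, two configurations of the face
with different atoms for~$a$ have the same atom for~$b$. If $a$ is not ready,
take two such configurations. Any third one differs from one of them in its atom
for~$a$. Hence $b$ is ready.

(ii) Start from $\{\omega\}\times\UU$. As long as the current noncausal face has a
free and ready agent, fix his decision so that the face remains noncausal.
\end{proof}

\subsection{Examples}
\label{ss:examples}

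\paragraph{Witsenhausen's example.}
The model~$\WW$ has a single state, agents $a\in\mathbb{Z}/3\mathbb{Z}$ and
decisions in $\{0,1\}$. Agent~$a$ observes the signal $u_{a+1}(1-u_{a+2})$. This
model is solvable and noncausal~\cite[Theorem~2]{Witsenhausen}.

\paragraph{Relabelling by Nature.}
Let $\MM$ be a solvable model with a single state. Given a finite set~$\Omega$,
choose, for each $\omega\in\Omega$ and each agent, an injective labelling of his
atoms in~$\MM$. Let each agent observe the label of his atom, and nothing else.
In every state the new model is a copy of~$\MM$. It is therefore solvable, and each
of its states is causal if and only if $\MM$ is. We use two instances.
\begin{itemize}
\item Let $m\ge q^n$ be prime. Number the atoms of each agent in~$\MM$ by distinct
elements $j$ of the field~$\mathbb{F}_m$. The model $\MM[m]$ has the $m(m-1)$
states $(\alpha,\beta)\in\mathbb{F}_m^*\times\mathbb{F}_m$, and the label of the
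atom~$j$ is $\alpha j+\beta$. Each agent of $\MM[m]$ has $m$ atoms.
\item Let $D$ be a simple graph without isolated vertices, with its edges oriented
in any way. The states of $\WW[D]$ are the edges of~$D$. In the state $(k,l)$, the
signal~$0$ of~$\WW$ has the label~$k$ and the signal~$1$ has the label~$l$.
\end{itemize}

\section{Representation of a W-model by a game tree}
\label{se:trees}

We describe in~\S\ref{ss:trees} the trees that we consider. In~\S\ref{ss:rep}, we
give a strong and a weak sense in which such a tree can stand for a solvable
W-model.

\subsection{Game trees with perfect recall}
\label{ss:trees}

\begin{definition}
A \emph{tree} for a W-model is a finite extensive game form with perfect recall, in
the sense of Kuhn~\cite{Kuhn}, whose players are the agents. Its root is a move of
Nature, with one branch for each $\omega\in\Omega$. It may have other chance moves,
with given probabilities. Each leaf is labelled by an element of~$\UU$.
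\end{definition}

The moves and the information sets of the tree need bear no relation to the
decisions and the atoms of the model. A W-game induces a game on the tree: the
prior is used at the root, and a leaf with label~$u$ below the branch~$\omega$
pays $J_a(\omega,u)$.

For a node~$y$, let $\sigma_a(y)$ be the list of the pairs (information set,
action) of agent~$a$ on the path to~$y$. Such a list is a \emph{sequence} of~$a$.
Perfect recall means that all the nodes of an information set~$I$ of~$a$ have the
same sequence~$\sigma_I$. We write $\sigma_I\alpha$ for $\sigma_I$ followed by
$(I,\alpha)$. A pure strategy is \emph{compatible} with a sequence if it prescribes
all the actions in it.

The \emph{realization plan} $r$ of a mixed strategy gives, for each
sequence~$\sigma$, the probability $r(\sigma)$ of drawing a pure strategy
compatible with~$\sigma$. It satisfies
\begin{equation}
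r\ge0,\qquad r(\emptyset)=1,\qquad
\sum_\alpha r(\sigma_I\alpha)=r(\sigma_I)\quad\text{for all } I .
\label{eq:plan}
\end{equation}
We use Kuhn's theorem in the following form~\cite{Kuhn,vonStengel}. Every solution
of~\eqref{eq:plan} is the realization plan of a mixed strategy. Given the state,
the probability of reaching a node~$y$ is the product of the chance probabilities
on the path to~$y$ and of the values at $\sigma_a(y)$ of the plans of the agents.

\subsection{Equivalent trees and approximate representations}
\label{ss:rep}

The strong notion is equality of the reduced normal forms.

\begin{definition}
\label{de:equivalent}
A tree with no chance move besides the root, and with sets $S_a$ of pure
strategies, is \emph{equivalent} to a solvable W-model if there are surjections
$\psi_a:S_a\to\Lambda_a$ such that, in each state~$\omega$, each profile~$s$ leads
to a leaf with label $M_{\psi(s)}(\omega)$.
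\end{definition}

The weak notion allows chance moves, errors, new strategies and new equilibria.

\begin{definition}
\label{de:rep}
A tree is an \emph{$\varepsilon$-representation} of a solvable W-model if there are
mappings $\iota_a$, from $\Lambda_a$ to the mixed strategies of~$a$ in the tree,
with the two following properties. We extend $\iota_a$ linearly to probability
distributions on~$\Lambda_a$.
\begin{enumerate}
\item[(R1)] For all $\omega$ and~$\lambda$, in the state~$\omega$, the profile
$\iota(\lambda)$ leads to a leaf with label $M_\lambda(\omega)$ with probability
at least $1-\varepsilon$.
\item[(R2)] For every W-game on the model and every mixed Nash equilibrium~$\mu$ of
it, no agent can gain more than $\varepsilon$ by deviating from $\iota(\mu)$ in the
induced game on the tree.
\end{enumerate}
\end{definition}

An equivalent tree is a $0$-representation: take for $\iota_a$ a right inverse
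of~$\psi_a$.

\begin{proposition}
\label{pr:upper}
Every solvable W-model has an equivalent tree with at most
$2|\Omega|\,|\Lambda|$ nodes. Every causal W-model has one with at most $2|\HH|$
nodes.
\end{proposition}

\begin{proof}
In general, let each agent announce an element of $\Lambda_a$, at a single
information set. In the causal case, call the agents as in
Definition~\ref{de:causal}, with one information set for each atom. In both trees
each agent moves once, so that he has perfect recall. Each inner node below the
root has at least two children, so that there are at most twice as many nodes as
leaves.
\end{proof}

\section{The cost of noncausality}
\label{se:main}

In this section, the W-model is solvable. We define its load
in~\S\ref{ss:load}. In~\S\ref{ss:reading}, we locate the moves at which a tree
reads the decision attached to an atom. We show in~\S\ref{ss:same} that these moves
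hardly depend on the state, and in~\S\ref{ss:void} that, in a noncausal state, they
often come no earlier than a void question. The lower bound is derived
in~\S\ref{ss:result}.

\subsection{Definition of the load}
\label{ss:load}

\begin{definition}
A \emph{selection} assigns to each noncausal state~$\omega$ an ordered pair $(G,G')$
of distinct atoms in $\GG_a(\omega)$, for some agent~$a$ that may depend
on~$\omega$. The \emph{load}~$\kappa$ of the W-model is the least integer for which
there is a selection such that, for each atom~$G$, at most $\kappa$ different pairs
of the form $(G,G')$ are selected.
\end{definition}

One should think of $G$ as the real question and of $G'$ as the void one. The load
is zero if and only if the model is causal.

\subsection{Reading measures}
\label{ss:reading}

Until the end of~\S\ref{ss:void}, we fix an $\varepsilon$-representation, with
$0<\varepsilon\le1/5$.

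We draw independent W-strategies $X_a$, each one uniform on $\Lambda_a$, and we play
$\iota(X)$ in the tree in the state~$\omega$. We denote by $\PP^\omega$ the
resulting probability, and by $Y_0,\dots,Y_T$ the successive nodes, the leaf being
repeated up to a fixed time~$T$. The node $Y_t$ determines the previous ones, and
martingales are relative to this filtration. By~(R1), conditionally on any value
of~$X$, the label of~$Y_T$ differs from $M_X(\omega)$ with probability at
most~$\varepsilon$.

Let $r_a^x$ be the realization plan of $\iota_a(x)$, and let $r_a$ be the average of
these plans over $x\in\Lambda_a$. For $v\in\UU_a$, let $e(v)\in\mathbb{R}^{\UU_a}$ be
the corresponding basis vector, and let $\bar e$ be the average of these vectors.
Norms are Euclidean. For $G\in\GG_a$ and a sequence~$\sigma$ of~$a$, we define the
\emph{posterior}
\[
\pi_G(\sigma)=\frac{1}{|\Lambda_a|\,r_a(\sigma)}
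\sum_{x\in\Lambda_a}r_a^x(\sigma)\,e\big(x(G)\big),
\]
with $\pi_G(\sigma_I\alpha)=\pi_G(\sigma_I)$ if $r_a(\sigma_I\alpha)=0$. We have
$\pi_G(\emptyset)=\bar e$. By~\eqref{eq:plan}, the increments
$\Delta_G(\sigma_I\alpha)=\pi_G(\sigma_I\alpha)-\pi_G(\sigma_I)$ satisfy
\begin{equation}
\sum_\alpha r_a(\sigma_I\alpha)\,\Delta_G(\sigma_I\alpha)=0\quad\text{for all } I .
\label{eq:centered}
\end{equation}
We abbreviate $\pi_G(\sigma_a(Y_t))$ to $\pi_{G,t}$. For $G\in\GG_a(\omega)$, we denote
by $\PP^{\omega,G}$ the probability $\PP^\omega$ conditioned on the event that $G$ is
the active atom of~$a$ at $(\omega,X)$.

\begin{lemma}
\label{le:posterior}
\leavevmode
\begin{enumerate}
\item[(i)] Under $\PP^\omega$, given that the node~$y$ is reached, the $X_b$ are
independent and, for $G'\in\GG_b$, the law of $X_b(G')$ is $\pi_{G'}(\sigma_b(y))$.
\item[(ii)] An atom $G\in\GG_a(\omega)$ is active with $\PP^\omega$-probability at
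least $q^{-n}$.
\item[(iii)] Under $\PP^{\omega,G}$, with $G\in\GG_a(\omega)$, the strategy $X_a$ is
uniform, agent~$a$ plays~$\alpha$ at a node of~$I$ with probability
$r_a(\sigma_I\alpha)/r_a(\sigma_I)$, and
\[
\pi_{G',t}=\EE^{\omega,G}\big[e(X_a(G'))\,\big|\,Y_t\big]\quad\text{for all }
G'\in\GG_a .
\]
In particular, each $(\pi_{G',t})_t$ is a martingale.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability that $X=x$ and that $y$ is reached is
$\prod_b r_b^{x_b}(\sigma_b(y))/|\Lambda_b|$, times the chance probabilities on the
path to~$y$. This gives~(i).
Item~(ii) follows from Lemma~\ref{le:basic}(iii), applied to any $u$ such that
$[\omega,u]_a=G$.
By Lemma~\ref{le:basic}(ii), the event that $G$ is active depends on $X_{-a}$ only.
Hence $X_a$ remains uniform, and
\[
\PP^{\omega,G}(X_a=x,\ y\text{ is reached})=r_a^x(\sigma_a(y))\,w(y),
\]
where $w(y)$ does not depend on~$x$ and is not changed by a move of~$a$.
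This gives~(iii).
\end{proof}

\begin{definition}
For $G\in\GG_a(\omega)$, the \emph{reading measure} $\nu^{\omega,G}$ gives to each
nonempty sequence~$\sigma$ of~$a$ the mass
\[
\nu^{\omega,G}(\sigma)=
\PP^{\omega,G}\big(\sigma_a(Y_t)=\sigma\text{ for some }t\big)\;
\norm{\Delta_G(\sigma)}^2 .
\]
\end{definition}

\subsection{Equilibria force the reading measures to agree}
\label{ss:same}

Suppose that the tree read the decision attached to~$G$ at different moves in two
states. The agent could then bias this decision one way in the first state and the
other way in the second, which the W-model does not allow.

\begin{proposition}
\label{pr:same}
If $G\in\GG_a(\omega)\cap\GG_a(\omega')$, then
\[
\sum_\sigma\big|\nu^{\omega,G}(\sigma)-\nu^{\omega',G}(\sigma)\big|
\le 13\,q^{n+1}\varepsilon^{2/3}.
\]
\end{proposition}

\begin{proof}
We may suppose that $\omega\ne\omega'$. We fix $v\in\UU_a$, we denote by
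$\Delta(\sigma)\in[-1,1]$ the coordinate~$v$ of $\Delta_G(\sigma)$, and we set
$\varphi=\one_{\{X_a(G)=v\}}$. For a function~$\xi$ from the information sets of~$a$
to $[-1,1]$, we define $N_\xi$ on sequences by
\[
N_\xi(\emptyset)=0,\qquad
N_\xi(\sigma_I\alpha)=N_\xi(\sigma_I)+\xi(I)\,\Delta(\sigma_I\alpha).
\]
By Lemma~\ref{le:posterior}(iii), under $\PP^{\omega,G}$, the process
$N_{\xi,t}=N_\xi(\sigma_a(Y_t))$ is a transform of the martingale
$\EE^{\omega,G}[\varphi\,|\,Y_t]$. Hence, by~(A1) in Appendix~\ref{se:appendix},
\begin{equation}
\EE^{\omega,G}[N_{\xi,T}\,\varphi]=\sum_I\xi(I)\,\theta^\omega(I),
\label{eq:cov}
\end{equation}
where
\[
\theta^\omega(I)=\PP^{\omega,G}(I\text{ is reached})
\sum_\alpha\frac{r_a(\sigma_I\alpha)}{r_a(\sigma_I)}\,\Delta(\sigma_I\alpha)^2 ,
\]
and $\theta^\omega(I)=0$ if $r_a(\sigma_I)=0$. The same holds for~$\omega'$.
We proceed in three steps.
\medskip

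\noindent$\bullet$
First, we prove that, if $|N_\xi|\le L$ on all sequences, then
\begin{equation}
\sum_I\xi(I)\big(\theta^\omega(I)-\theta^{\omega'}(I)\big)\le 6\,q^nL\,\varepsilon .
\label{eq:test}
\end{equation}
Let $p,p'\ge q^{-n}$ be the probabilities that $G$ is active under $\PP^\omega$ and
$\PP^{\omega'}$. Let $E$ be the set of configurations in~$G$ at which the decision
of~$a$ is~$v$. We consider the W-game with prior $1/2$ on each of $\omega$
and~$\omega'$, in which
\[
J_a(\omega,u)=\frac12+\frac{q^{-n}}{2p}\one_E(\omega,u),\qquad
J_a(\omega',u)=\frac12-\frac{q^{-n}}{2p'}\one_E(\omega',u),
\]
and all the other payoffs are zero. Against uniform opponents, a
strategy~$\lambda_a$ leads to~$E$ with probability $p\one_{\{\lambda_a(G)=v\}}$ in the
state~$\omega$, and $p'\one_{\{\lambda_a(G)=v\}}$ in the state~$\omega'$, by
Lemma~\ref{le:basic}(ii). So every $\lambda_a$ yields~$1/2$, and the uniform profile
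is a Nash equilibrium. Its image under~$\iota$ has the realization plans~$r_b$.

By~\eqref{eq:centered}, the function $r_a\,(1+N_\xi/L)$ satisfies~\eqref{eq:plan}.
It is thus a possible deviation of~$a$ in the tree, and it multiplies the probability
of each leaf by $1+N_{\xi,T}/L$. In particular, $N_{\xi,T}$ has mean zero under
$\PP^\omega$ and $\PP^{\omega'}$. If $\hat u$ denotes the label of~$Y_T$, the gain
from this deviation is
\[
\frac{q^{-n}}{4L}\Big(\frac1p\,\EE^\omega\big[N_{\xi,T}\one_E(\omega,\hat u)\big]
-\frac1{p'}\,\EE^{\omega'}\big[N_{\xi,T}\one_E(\omega',\hat u)\big]\Big),
\]
and it is at most~$\varepsilon$ by~(R2). By~(R1), replacing $\hat u$ with
$M_X(\omega)$ in the first term and with $M_X(\omega')$ in the second changes this
quantity by at most $\varepsilon/2$. We get
\[
\frac{q^{-n}}{4L}\Big(\EE^{\omega,G}[N_{\xi,T}\,\varphi]
-\EE^{\omega',G}[N_{\xi,T}\,\varphi]\Big)\le\frac{3\varepsilon}{2},
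\]
which is~\eqref{eq:test}, by~\eqref{eq:cov}.
\medskip

\noindent$\bullet$
Second, we let $\xi(I)$ be the sign of $\theta^\omega(I)-\theta^{\omega'}(I)$, and we
truncate. Set $K=\varepsilon^{-1/3}\ge1$. Let $\xi'(I)=\xi(I)$ if $|N_\xi|<K$ on all
the prefixes of $\sigma_I$, including $\sigma_I$, and let $\xi'(I)=0$ otherwise. Then
$|N_{\xi'}|\le K+1\le 2K$.

Let $\rho$ be the first time at which $|N_{\xi,t}|\ge K$. The variance of~$\varphi$ is
at most $1/4$, so that $\EE^{\omega,G}[N_{\xi,T}^2]\le1/4$, and
$\PP^{\omega,G}(\rho<\infty)\le1/(4K^2)$ by~(A2). The functions $\xi$ and~$\xi'$ differ
only at moves made after time~$\rho$. Given $Y_\rho$, the expected sum of the
$\Delta^2$ over these moves is at most the conditional variance of~$\varphi$, by~(A1).
Therefore
\[
\sum_I|\xi(I)-\xi'(I)|\,\theta^\omega(I)\le\frac{1}{16K^2},
\]
and likewise for~$\omega'$. Applying~\eqref{eq:test} to~$\xi'$, we obtain
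\begin{equation}
\sum_I\big|\theta^\omega(I)-\theta^{\omega'}(I)\big|
\le12\,q^nK\varepsilon+K^{-2}\le13\,q^n\varepsilon^{2/3}.
\label{eq:onev}
\end{equation}

\noindent$\bullet$
Third, the probability of playing~$\alpha$ at~$I$ is the same under
$\PP^{\omega,G}$ and $\PP^{\omega',G}$. Hence the left-hand side of~\eqref{eq:onev} is
\[
\sum_\sigma\big|\PP^{\omega,G}(\sigma\text{ is played})
-\PP^{\omega',G}(\sigma\text{ is played})\big|\;\Delta(\sigma)^2 .
\]
Summing over the at most $q$ values of~$v$ gives the result.
\end{proof}

\subsection{Noncausality forces void questions}
\label{ss:void}

We set
\[
\eta=\frac1{5q},\qquad\gamma=\frac{1}{n\,q^{2n}(2q)^n}.
\]
A sequence of~$a$ \emph{touches} the atom $G'\in\GG_a$ if it has a prefix~$\sigma$,
possibly itself, such that $\norm{\pi_{G'}(\sigma)-\bar e}\ge\eta$. We denote by
$V_{G'}$ the set of these sequences, and by $\tau_{G'}\ge1$ the first time at which
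$\sigma_a(Y_t)\in V_{G'}$. This time is infinite if $G'$ is never touched. For
$G\in\GG_a(\omega)$, we have
\begin{equation}
\nu^{\omega,G}(V_{G'})=
\EE^{\omega,G}\Big[\sum_{\tau_{G'}\le t\le T}\norm{\pi_{G,t}-\pi_{G,t-1}}^2\Big].
\label{eq:nuV}
\end{equation}
As long as an atom is not touched, all the coordinates of its posterior lie between
$1/(2q)$ and $3/5$.

\begin{proposition}
\label{pr:void}
For each noncausal state~$\omega$, there are an agent~$a$ and distinct atoms
$G,G'\in\GG_a(\omega)$ such that $\nu^{\omega,G}(V_{G'})\ge\gamma/8-2\varepsilon$.
\end{proposition}

\begin{proof}
Let $F$ be a face given by Lemma~\ref{le:faces}(ii), and let $\BG\ne\emptyset$ be its
set of free agents. Each $b\notin\BG$ has a single atom $G_b$ and a single decision
$\bar u_b$ on~$F$. Let $C$ be the event that $X_b(G_b)=\bar u_b$ for all
$b\notin\BG$. Its probability is at least $q^{-(n-|\BG|)}$. Since $C$ involves only
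agents outside~$\BG$, Lemma~\ref{le:posterior}(i) remains true for the agents
in~$\BG$ after conditioning on~$C$. Let $\rho$ be the least of the times $\tau_{G'}$,
for $a\in\BG$ and $G'\in\GG_a(\omega)$. We proceed in three steps.
\medskip

\noindent$\bullet$
First, we prove that $\PP^\omega(\rho<\infty\,|\,C)\ge1/2$. Fix $a\in\BG$, and
condition on~$C$ and on a leaf, with label~$u$, for which $\rho=\infty$. The equality
$u=M_X(\omega)$ requires that $X_a([\omega,u]_a)=u_a$, and this has conditional
probability at most $3/5$. By~(R1), we get
$\frac25\,\PP^\omega(\rho=\infty\,|\,C)\le\varepsilon\le\frac15$.
\medskip

\noindent$\bullet$
Second, we show that the first atom to be touched is often not active. Condition
on~$C$ and on a value of~$Y_\rho$, with $\rho<\infty$. The move into $Y_\rho$ was made
by an agent $a\in\BG$, and it touches an atom $G'\in\GG_a(\omega)$. No other agent
$b\in\BG$ has touched any atom of $\GG_b(\omega)$. As $a$ is not ready on~$F$, there
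is $(\omega,u)\in F$ whose atom $G=[\omega,u]_a$ differs from~$G'$. With conditional
probability at least $(2q)^{-(|\BG|-1)}$, we have $X_b([\omega,u]_b)=u_b$ for all
$b\in\BG\setminus\{a\}$. The same equalities hold for $b\notin\BG$, because of~$C$.
In that case, $G$ is active by Lemma~\ref{le:basic}(iii).

Altogether, this happens with $\PP^\omega$-probability at least $(2q)^{-n}$. There are
at most $nq^{2n}$ triples $(a,G,G')$. So one of them, with $G\ne G'$, is such that the
event
\[
A=\big\{\tau<\infty\ \text{ and }\ \norm{\pi_{G,\tau-1}-\bar e}<\eta\big\},
\qquad\text{where }\tau=\tau_{G'},
\]
satisfies
$\PP^{\omega,G}(A)\ge\PP^\omega(A\text{ and }G\text{ is active})\ge\gamma$.
\medskip

\noindent$\bullet$
Third, we work under $\PP^{\omega,G}$, and we write $\pi_t=\pi_{G,t}$ and
$Z=e(X_a(G))$. The label of $Y_T$ gives the right value of $X_a(G)$ with probability
at least $1-\varepsilon$. As $\pi_T$ is the best mean square prediction of~$Z$
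from~$Y_T$, we get $\EE^{\omega,G}\norm{Z-\pi_T}^2\le2\varepsilon$. On~$A$, we have
$\norm{Z-\pi_{\tau-1}}\ge1/\sqrt2-\eta\ge1/2$. Using~(A1) and~\eqref{eq:nuV}, we obtain
\begin{align*}
\frac\gamma4
&\le\EE^{\omega,G}\Big[\one_{\{\tau<\infty\}}
\big(2\norm{\pi_\tau-\pi_{\tau-1}}^2+2\norm{Z-\pi_\tau}^2\big)\Big]\\
&=2\,\EE^{\omega,G}\Big[\one_{\{\tau<\infty\}}
\Big(\sum_{\tau\le t\le T}\norm{\pi_t-\pi_{t-1}}^2+\norm{Z-\pi_T}^2\Big)\Big]
\le2\,\nu^{\omega,G}(V_{G'})+4\varepsilon . \qedhere
\end{align*}
\end{proof}

\subsection{The lower bound and the dichotomy}
\label{ss:result}

\begin{theorem}
\label{th:main}
For all $n$ and~$q$, there are $\varepsilon=\varepsilon(n,q)>0$ and $c=c(n,q)>0$ with
the following property. Consider a solvable W-model with $n$ agents, at most $q$
decisions for each, and load~$\kappa$. Every $\varepsilon$-representation of it has at
least $\exp(c\kappa)$ leaves, already below one single branch of the root.
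\end{theorem}

\begin{proof}
We take
\[
\varepsilon=\Big(\frac{\gamma}{240\,q^{n+1}}\Big)^{3/2},\qquad
c=\frac{\eta^2\gamma}{96},
\]
and we may suppose that $\kappa\ge1$. Proposition~\ref{pr:void} provides a selection.
By the definition of the load, there are an agent~$a$, an atom $G\in\GG_a$ and
distinct atoms $G_1,\dots,G_\kappa\in\GG_a$ such that each pair $(G,G_i)$ is selected
in some state~$\omega_i$. We fix a state~$\omega$ such that $G\in\GG_a(\omega)$, and we
work under $\PP^{\omega,G}$.
\medskip

\noindent$\bullet$
First, we carry all the void questions over to the state~$\omega$. By
Propositions~\ref{pr:void} and~\ref{pr:same}, for each~$i$,
\[
\nu^{\omega,G}(V_{G_i})\ge\nu^{\omega_i,G}(V_{G_i})-13\,q^{n+1}\varepsilon^{2/3}
\ge\frac\gamma8-15\,q^{n+1}\varepsilon^{2/3}=\frac\gamma{16}.
\]

\noindent$\bullet$
Second, we deduce that each $G_i$ is often touched. In~\eqref{eq:nuV}, the term
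$t=\tau_{G_i}$ is at most~$2$. By~(A1), the conditional expectation of the sum of the
later terms is at most~$1$. Hence $\PP^{\omega,G}(\tau_{G_i}<\infty)\ge\gamma/48$.
By~(A2), applied to the martingale $\pi_{G_i,t}-\bar e$, we get
\[
\EE^{\omega,G}\norm{\pi_{G_i,T}-\bar e}^2\ge\frac{\eta^2\gamma}{48}=2c .
\]

\noindent$\bullet$
Third, by Lemma~\ref{le:posterior}(iii), the variables $X_a(G_1),\dots,X_a(G_\kappa)$
are independent and uniform, and their conditional laws given the leaf~$Y_T$ are the
$\pi_{G_i,T}$. By~(A3), the leaf takes at least $\exp(c\kappa)$ values.
\end{proof}

\begin{corollary}
\label{co:dichotomy}
Let $\MM$ be a solvable W-model with a single state, and let
$0\le\varepsilon\le\varepsilon(n,q)$. For a prime $m\ge q^n$, let $f(m)$ be the least
number of nodes of an $\varepsilon$-representation of $\MM[m]$, a model with fewer
than $q^nm^2$ configurations.
\begin{enumerate}
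\item[(i)] If $\MM$ is causal, then $f(m)\le2q^nm^2$.
\item[(ii)] If $\MM$ is not causal, then
\[
\exp\Big(\frac{c(n,q)}{n\,q^{2n}}\,(m-1)\Big)\le f(m)\le2m^2q^{nm}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both upper bounds come from Proposition~\ref{pr:upper}. In case~(ii), all the
$m(m-1)$ states are noncausal. Two distinct labels, together with the two atoms
of~$\MM$ that carry them, determine the state $(\alpha,\beta)$. So a given pair
$(G,G')$ can be selected in at most $q^{2n}$ states. A selection that attains the load
uses at most $nm\kappa$ pairs. Hence $m(m-1)\le nm\kappa\,q^{2n}$, and
Theorem~\ref{th:main} applies.
\end{proof}

\section{Equivalent trees for three agents}
\label{se:three}

We now consider solvable W-models with three agents, the least number that allows
noncausality, by Lemma~\ref{le:faces}(i). We define their recall depth
in~\S\ref{ss:depth}. In~\S\ref{ss:first}, we locate the first move that bears on an
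atom in an equivalent tree. The two-sided estimate is in~\S\ref{ss:two}.

\subsection{Definition of the recall depth}
\label{ss:depth}

The next lemma says that every noncausal state shares a feature of Witsenhausen's
example, in which at most one agent at a time receives the signal~$1$.

\begin{lemma}
\label{le:principal}
Let $\omega$ be a noncausal state. Each agent~$a$ has an atom
$G_a^\omega\in\GG_a(\omega)$, which we call \emph{principal}, such that, for every
$u\in\UU$, at most one agent has $[\omega,u]_a\ne G_a^\omega$.
\end{lemma}

\begin{proof}
Write $w_1(u_2,u_3)$, $w_2(u_1,u_3)$ and $w_3(u_1,u_2)$ for the atoms at
$(\omega,u)$. We use Lemma~\ref{le:faces}(i) twice. None of the $w_a$ is constant,
because $\omega$ is not causal. Moreover, once the decision of one agent is fixed, the
mapping of one of the two others becomes constant.

Suppose that $w_2(\cdot,u_3)$ is constant for no~$u_3$. Then $w_1$ depends on $u_3$
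only. So $w_1(u_2,\cdot)$ is never constant, and $w_3$ depends on $u_2$ only. So
$w_3(u_1,\cdot)$ is never constant, and $w_2$ depends on $u_1$ only. We can then change
the three atoms at once, which contradicts Lemma~\ref{le:basic}(i). By symmetry, each
table $w_a$ has a constant row and a constant column. As rows cross columns, all its
constant rows and columns carry the same value, which we call $G_a^\omega$.

If $w_1(u_2,u_3)\ne G_1^\omega$, then $w_1(\cdot,u_3)$ is not constant. Hence
$w_2(\cdot,u_3)$ is constant, equal to $G_2^\omega$. The other cases are symmetric.
\end{proof}

Two vertices of a rooted forest are \emph{comparable} if one is an ancestor of the
other, or if they are equal. The \emph{height} of the forest is the largest number of
vertices on a path that starts at a root.

\begin{definition}
\label{de:depth}
Three rooted forests, with vertex sets $\GG_1$, $\GG_2$ and $\GG_3$, are
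\emph{admissible} if, for each noncausal state~$\omega$, there is an agent~$a$ whose
principal atom $G_a^\omega$ is comparable with all the atoms in $\GG_a(\omega)$.
The \emph{recall depth} of the model is the least $d$ for which there are admissible
forests of height at most~$d$.
\end{definition}

For $\WW[D]$, the recall depth is the least $d$ such that the edges of~$D$ can be split
into three graphs of tree-depth at most~$d$, in the sense of~\cite{NO}.

\subsection{The first move that bears on an atom}
\label{ss:first}

We fix an equivalent tree, with the surjections $\psi_a$ of
Definition~\ref{de:equivalent}. For $G\in\GG_a$ and a sequence~$\sigma$ of~$a$, we set
\[
R_G(\sigma)=\{\psi_a(s_a)(G)\,;\,s_a\text{ is compatible with }\sigma\}\subset\UU_a .
\]
This set can only shrink when $\sigma$ is extended, and $R_G(\emptyset)=\UU_a$. We say
that $\sigma$ \emph{restricts}~$G$ if $R_G(\sigma)\ne\UU_a$. We say that
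$(\omega,s_{-a})$ \emph{activates}~$G$ if $G$ is the active atom of~$a$ at
$(\omega,\psi(s))$. By Lemma~\ref{le:basic}, this does not depend on~$s_a$, and every
atom is activated by some pair.

\begin{lemma}
\label{le:first}
For all $s_a\in S_a$ and $G\in\GG_a$, among the sequences that are compatible
with~$s_a$ and restrict~$G$, there is one, denoted by $\delta_G(s_a)$, that is a prefix
of all the others. If $(\omega,s_{-a})$ activates~$G$, then $\delta_G(s_a)$ is played
when $(s_a,s_{-a})$ is used in the state~$\omega$.
\end{lemma}

\begin{proof}
Fix any $(\omega,s_{-a})$ that activates~$G$. Against it, each strategy $s'_a$ leads to
a leaf whose label has the coordinate~$a$ equal to $\psi_a(s'_a)(G)$. Let $z$ be the
leaf reached by~$s_a$. All the strategies compatible with $\sigma_a(z)$ lead to~$z$.
Hence $\sigma_a(z)$ restricts~$G$.

Let $\sigma_I\alpha$ be minimal, for the prefix order, among the sequences that are
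compatible with $s_a$ and restrict~$G$. Take $v\notin R_G(\sigma_I\alpha)$. By
minimality, some $s'_a$ compatible with $\sigma_I$ satisfies $\psi_a(s'_a)(G)=v$.
Change the action of $s'_a$ at~$I$ into~$\alpha$. The new strategy is compatible with
$\sigma_I\alpha$, so that it leads to a different label. Therefore the play of~$s'_a$
passes through a node of~$I$. As $s_a$ is compatible with $\sigma_I\alpha$, its play
passes through the same node and continues with~$\alpha$. Thus every minimal sequence
is a prefix of $\sigma_a(z)$, and there is only one.
\end{proof}

\subsection{The size of the smallest equivalent tree}
\label{ss:two}

\begin{theorem}
\label{th:three}
Consider a solvable W-model with three agents, at most $q$ decisions for each, and
recall depth~$d$. The least number $f$ of nodes of an equivalent tree satisfies
\[
\max\Big\{|\Omega|,\ \Big(\frac{q}{q-1}\Big)^{d}\Big\}\le f\le2\,|\Omega|\,q^{3d}.
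\]
\end{theorem}

\begin{proof}
The bound $f\ge|\Omega|$ is clear. The rest of the proof has three steps.
\medskip

\noindent$\bullet$
First, we build a tree from admissible forests of height at most~$d$. To
\emph{consult} agent~$a$ on~$G$ means to ask him for a decision at each atom on the
path from the root of his forest down to~$G$, in this order, skipping the atoms
already asked. An information set consists of an atom and of the answers given at its
strict ancestors. In each play, an agent will be consulted on comparable atoms only,
so that he has perfect recall. Going down the forest, a strategy $s_a$ determines one
answer at each atom. This defines a surjection $s_a\mapsto\lambda_a=\psi_a(s_a)$.

In a causal state, we call the agents as in Definition~\ref{de:causal}, and we consult
each of them on his atom. In a noncausal state~$\omega$, let $a$ be an agent as in
Definition~\ref{de:depth}, and let $b,b'$ be the other two. We consult $a$ on
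$G_a^\omega$, and get an answer~$v$. The face on which $u_a=v$ is causal, by
Lemma~\ref{le:faces}(i). We consult $b$ and~$b'$ accordingly, and get decisions $u_b$
and~$u_{b'}$. These determine an atom $G\in\GG_a(\omega)$, which is comparable with
$G_a^\omega$. We consult $a$ on~$G$, and we label the leaf by
$(\lambda_a(G),u_b,u_{b'})$. If $G=G_a^\omega$, this label solves~\eqref{eq:loop} by
construction. If not, Lemma~\ref{le:principal} shows that, given $u_b$ and $u_{b'}$, the
atoms of $b$ and~$b'$ are principal whatever~$u_a$. So the label solves~\eqref{eq:loop}
again.

The tree is thus equivalent to the model. It has at most $q^{3d}$ leaves for each
state, hence at most $2|\Omega|q^{3d}$ nodes.
\medskip

\noindent$\bullet$
Second, we extract admissible forests from any equivalent tree. For $s_a\in S_a$, we
order the atoms $G\in\GG_a$ by the prefix order of the sequences $\delta_G(s_a)$,
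breaking ties by a fixed linear order. The predecessors of an atom form a chain, so
that we get a rooted forest. We claim that the three forests of any profile
$s=(s_1,s_2,s_3)$ are admissible.

Let $\omega$ be noncausal, and follow the play of~$s$ in this state. Some principal
atom is active, by Lemma~\ref{le:principal}. By Lemma~\ref{le:first}, there is thus a
first node~$y$ at which $\sigma_a(y)=\delta_{G_a^\omega}(s_a)$ for some agent~$a$. For
$b\ne a$, the sequence $\sigma_b(y)$ does not restrict $G_b^\omega$. Let
$G=[\omega,u]_a$ be different from $G_a^\omega$, so that $[\omega,u]_b=G_b^\omega$ for
$b\ne a$. We can choose $s'_b$ compatible with $\sigma_b(y)$ and such that
$\psi_b(s'_b)(G_b^\omega)=u_b$. By Lemma~\ref{le:basic}(iii), $(\omega,s'_{-a})$
activates~$G$. The play of $(s_a,s'_{-a})$ passes through~$y$, and it contains
$\delta_G(s_a)$ by Lemma~\ref{le:first}. So one of $\delta_{G_a^\omega}(s_a)$ and
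$\delta_G(s_a)$ is a prefix of the other, which proves the claim.
\medskip

\noindent$\bullet$
Third, we count. If each agent had a strategy whose forest has height less than~$d$,
the profile of these strategies would contradict the definition of~$d$. So there is an
agent~$a$ all of whose forests have height at least~$d$. Each $s_a$ is then compatible
with a sequence that restricts at least $d$ atoms. The strategies compatible with one
such sequence are mapped by $\psi_a$ into a fraction at most $(1-1/q)^d$
of~$\Lambda_a$. As $\psi_a$ is onto, agent~$a$ has at least $(q/(q-1))^d$ sequences,
and the tree has at least as many nodes.
\end{proof}

\begin{corollary}
\label{co:expander}
For infinitely many~$N$, there is a solvable W-model with three agents, two decisions
for each and $N$ configurations, whose smallest equivalent tree has $2^{\Theta(N)}$
nodes.
\end{corollary}

\begin{proof}
Let $k=578$. As $577$ is a prime congruent to~$1$ modulo~$4$, there are, for infinitely
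many~$m$, simple $k$-regular graphs~$D$ on $m$ vertices whose second largest eigenvalue
is at most $2\sqrt{k-1}\le k/12$~\cite{LPS}. In such a graph, a set $S$ of at most
$m/12$ vertices spans at most $\frac12(k|S|^2/m+k|S|/12)\le k|S|/12$ edges.

The model $\WW[D]$ has $km/2$ states and $N=4km$ configurations. In any admissible
forests of height at most~$d$, one of the three forests makes the ends of at least
$km/6$ edges comparable. In this forest, call a vertex \emph{heavy} if its subtree has
more than $m/12$ vertices. The heavy vertices lie on at most $12$ paths that start at a
root, so that there are at most $12d$ of them. Removing them leaves subtrees with at
most $m/12$ vertices each. An edge with comparable ends has a heavy end or lies within
one of these subtrees. Hence $km/6\le12dk+km/12$, that is, $d\ge m/144$.

By Theorem~\ref{th:three}, an equivalent tree has at least $2^{m/144}$ nodes. By
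Proposition~\ref{pr:upper}, there is one with at most $km\,2^{3m}$ nodes.
\end{proof}

\section{Discussion}

We have shown that the generality of the intrinsic form survives strategic
equivalence, once size is taken into account. A causal model can be written on a tree
of about its own size. By contrast, any noncausal information structure, repeated under
different labels, gives games whose perfect-recall trees are exponentially large in the
number of labels. Neither chance moves nor a small error remove this gap.

Perfect recall is essential to our bounds. If agents may forget, the umpire can ask, in
the state~$\omega$, for a decision at each atom of each $\GG_a(\omega)$, with one
information set for each atom. For fixed $n$ and~$q$, the resulting extensive form has
size $O(|\Omega|)$. For the models of Corollaries~\ref{co:dichotomy}(ii)
and~\ref{co:expander}, one must therefore give up either the small size, or the tree,
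or the hypothesis of Kuhn's theorem. In intrinsic form the difficulty does not arise,
since each player decides only once.

Our results have limits. They concern trees that preserve outcomes for all payoffs, and
they do not bound the cost of computing an equilibrium of a given game. For a model
with $N$ configurations, we obtain an exponent of order~$N$ for equivalent trees, but
only of order $\sqrt N$ for approximate representations. For more than three agents,
Theorem~\ref{th:main} is tight, up to the constant in the exponent, on the models
$\MM[m]$, but we have no two-sided estimate for all models. We have also not treated
players who control several agents. Finally, the deviation used in
Proposition~\ref{pr:same} need not be easy to compute, and we leave open what trees can
achieve against computationally bounded players.

\appendix

\section{Background on martingales and entropy}
\label{se:appendix}

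All probability spaces are finite, and $(\mathcal{F}_t)_{0\le t\le T}$ is a filtration.
The following facts are standard (see~\cite{Williams,CoverThomas}).

\paragraph{(A1) Orthogonality of increments.}
Let $Z$ be a random vector and let $\pi_t=\EE[Z\,|\,\mathcal{F}_t]$. For a stopping
time~$\tau$, we have, on the event $\{\tau\le T\}$,
\[
\EE\big[\norm{Z-\pi_\tau}^2\,\big|\,\mathcal{F}_\tau\big]
=\EE\Big[\sum_{\tau<t\le T}\norm{\pi_t-\pi_{t-1}}^2+\norm{Z-\pi_T}^2\,\Big|\,
\mathcal{F}_\tau\Big].
\]
Suppose that $Z$ is real, that $\xi_t$ is $\mathcal{F}_{t-1}$-measurable, and set
$N_t=\sum_{s=1}^t\xi_s(\pi_s-\pi_{s-1})$. Then $(N_t)$ is a martingale, and
\[
\EE[N_TZ]=\EE\sum_t\xi_t(\pi_t-\pi_{t-1})^2,\qquad
\EE[N_T^2]=\EE\sum_t\xi_t^2(\pi_t-\pi_{t-1})^2 .
\]

\paragraph{(A2) Doob's inequality.}
A vector-valued martingale $(N_t)$ satisfies, for all $K>0$,
\[
K^2\,\PP\big(\max_t\norm{N_t}\ge K\big)\le\EE\norm{N_T}^2 .
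\]

\paragraph{(A3) Entropy bound.}
Let $Z_1,\dots,Z_\kappa$ be independent random variables, with laws $p_i$, and let $Y$
take at most $L$ values. If $p_i^Y$ denotes the conditional law of $Z_i$ given~$Y$, then
\[
\ln L\ge I(Z_1,\dots,Z_\kappa;Y)\ge\sum_iI(Z_i;Y)
\ge\frac12\sum_i\EE\norm{p_i^Y-p_i}^2 ,
\]
where $I$ is the mutual information. The second inequality uses independence, and the
third follows from Pinsker's inequality.

\begin{thebibliography}{99}

\bibitem{BaumelerWolf}
\"A.~Baumeler and S.~Wolf.
The space of logically consistent classical processes without causal order.
\emph{New Journal of Physics}, 18:013036, 2016.

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz and M.~Sudan.
Private information retrieval.
\emph{Journal of the ACM}, 45(6):965--981, 1998.

\bibitem{CoverThomas}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

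\bibitem{Dourdent}
H.~Dourdent, A.~Leitherer, E.-C. Boghiu, K.~Simonov, R.~Kunjwal and A.~Ac\'in.
What makes a causal loop consistent? arXiv:2609.39735, 2026.

\bibitem{ElmesReny}
S.~Elmes and P.~J. Reny.
On the strategic equivalence of extensive form games.
\emph{Journal of Economic Theory}, 62(1):1--23, 1994.

\bibitem{HDC20}
B.~Heymann, M.~De~Lara and J.-P. Chancelier.
Kuhn's equivalence theorem for games in intrinsic form. arXiv:2006.14838, 2020.

\bibitem{HDC22}
B.~Heymann, M.~De~Lara and J.-P. Chancelier.
Kuhn's equivalence theorem for games in product form.
\emph{Games and Economic Behavior}, 135:220--240, 2022. arXiv:2104.05249.

\bibitem{JSC}
S.~K. Jakobsen, T.~B. S{\o}rensen and V.~Conitzer.
Timeability of extensive-form games.
In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2016.

\bibitem{Kuhn}
H.~W. Kuhn.
Extensive games and the problem of information.
In \emph{Contributions to the Theory of Games}, volume~2, pages 193--216.
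Princeton University Press, 1953.

\bibitem{Kushilevitz}
E.~Kushilevitz.
Privacy and communication complexity.
\emph{SIAM Journal on Discrete Mathematics}, 5(2):273--284, 1992.

\bibitem{LPS}
A.~Lubotzky, R.~Phillips and P.~Sarnak.
Ramanujan graphs.
\emph{Combinatorica}, 8(3):261--277, 1988.

\bibitem{MSS}
G.~J. Mailath, L.~Samuelson and J.~M. Swinkels.
Normal form structures in extensive form games.
\emph{Journal of Economic Theory}, 64(2):325--371, 1994.

\bibitem{MPR}
H.~K. Maji, M.~Prabhakaran and M.~Rosulek.
Complexity of multi-party computation problems: the case of 2-party symmetric secure
function evaluation.
In \emph{Theory of Cryptography Conference (TCC)}, 2009.

\bibitem{NO}
J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez.
Tree-depth, subgraph coloring and homomorphism bounds.
\emph{European Journal of Combinatorics}, 27(6):1022--1041, 2006.

\bibitem{Thompson}
F.~B. Thompson.
Equivalence of games in extensive form.
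Research Memorandum RM-759, RAND Corporation, 1952.

\bibitem{vonStengel}
B.~von Stengel.
Efficient computation of behavior strategies.
\emph{Games and Economic Behavior}, 14(2):220--246, 1996.

\bibitem{Williams}
D.~Williams.
\emph{Probability with Martingales}. Cambridge University Press, 1991.

\bibitem{Witsenhausen}
H.~S. Witsenhausen.
On information structures, feedback and causality.
\emph{SIAM Journal on Control}, 9(2):149--160, 1971.

\end{thebibliography}

\end{document}
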